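\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Grow}{\mathsf{Grow}}
\newcommand{\dcut}{\mathsf{DkSCut}}
\newcommand{\dreg}{\mathsf{DkSCutReg}}

\title{Densest $k$-Subgraph When Only the Cut Is Random:\\
Small, Nearly Regular Planted Graphs at the Log-Density Threshold}
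\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\sc Densest $k$-subgraph} problem asks for $k$ vertices of a graph that span as many edges as possible. Khanna and Louis (2020) introduced semi-random models in which a dense graph is planted on a set $S$ and joined to the other vertices by random edges of probability $p$. Their algorithm nearly matches the planted density. It needs the planted degree to be $\Omega(\sqrt{np})$, and it needs the rest of the graph to be free of dense subgraphs.

For unweighted graphs with $k\le\sqrt n$ and $p\ge1/k$, we remove the second requirement and weaken the first. An adversary who sees the random cut chooses the graphs on both sides of it and may delete cut edges. Suppose that the planted graph is nearly regular and has average degree at least $n^{\e}(np)^{\log_nk}$, for a fixed $\e>0$. Then a deterministic polynomial time algorithm finds $k$ vertices spanning at least a $1-o(1)$ fraction of the number of planted edges. The quantity $(np)^{\log_nk}$ is the log-density threshold of fully random instances, so the exponent is optimal under the planted dense subgraph conjecture. Without any regularity assumption, we get the same guarantee at the higher degree $n^{\e}k^{j/(j+1)}$, where $j$ is the least integer with $np^j\le1$.
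\end{abstract}

\section{Introduction}

An instance of the {\sc Densest $k$-subgraph} problem (D$k$S) is a graph $G=(V,E)$ on $n$ vertices and an integer $k$. The goal is to find $k$ vertices that span the largest number of edges. Bhaskara et al.~\cite{BCC} gave an $O(n^{1/4+\e})$ approximation, which they derived from a study of random instances. A $k$-vertex graph of average degree $d$ planted in $G(n,p)$ can be detected once $d$ is polynomially larger than the \emph{log-density threshold}
\[
\Delta=(np)^{\log_nk}.
\]
For $k\le\sqrt n$, detection is conjectured to be hard below this threshold, even when every edge of the instance is random.

Khanna and Louis~\cite{KL} looked for easy instances that contain much less randomness. They adapted the model of Feige and Kilian~\cite{FK}, in which only the cut around the planted set $S$ is random, and showed that a semidefinite program (SDP) finds a subgraph almost as dense as $G[S]$. Their results have two limitations. First, $G[V\setminus S]$ must be a subgraph of an expander, or must have no dense subgraph of any size, whereas Feige and Kilian allow it to be arbitrary. Second, they need $d=\Omega(\sqrt{np})$, which exceeds $\Delta$ by a polynomial factor when $k$ is polynomially smaller than $\sqrt n$.

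How much of the tractability of random instances is due to the cut alone? We show that for $k\le\sqrt n$, $p\ge1/k$ and nearly regular planted graphs, a random cut suffices all the way down to the log-density threshold.

\subsection{Our models and results}

All graphs are simple and unweighted, and $\rho(X)$ is the number of edges inside $X\subseteq V$.

\begin{definition}[$\dcut(n,k,d,p)$]\label{def:model}
An instance is produced in four steps.
\begin{enumerate}
\item A set $S\subset V$ of size $k$ is fixed. Each pair in $S\times(V\setminus S)$ becomes an edge independently with probability $p$.
\item An adversary, who sees these edges, places on $S$ any graph of average degree at least $d$.
\item The adversary places any graph on $V\setminus S$.
\item (\emph{Monotone adversary}) The adversary deletes any edges created in step 1.
\end{enumerate}
The model $\dreg(n,k,d,p,K)$ also requires that $G[S]$ have maximum degree at most $Kd$.
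\end{definition}

The algorithm is given the graph and the parameters. Already for $K=1$, the model $\dreg$ contains the unweighted instances of both regular models of~\cite{KL}. Since step 3 can embed a worst-case instance, we compare the output with the planted set, as \cite{KL} do.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:inf}
For every $\e>0$ there is $c>0$ with the following property. Let
\[
k\le\sqrt n,\qquad p\ge 1/k,\qquad d\ge n^{\e}\Delta .
\]
Given an instance of $\dreg(n,k,d,p,n^c)$, a deterministic polynomial time algorithm outputs with high probability a set $\cQ$ of $k$ vertices with $\rho(\cQ)\ge(1-5n^{-c})\rho(S)$. If $G[S]$ also has edge expansion at least $\Delta$, the algorithm outputs a list of sets that contains $S$ itself.
\end{theorem}

\begin{remark}
For $k=n^{0.3}$ and $p=n^{-0.3}$ we need $d\ge n^{0.21+\e}$. The condition of~\cite{KL} reads $d=\Omega(n^{0.35})$, which even a clique on $S$ does not meet. At $k=\sqrt n$ and $p=n^{-1/2}$ we need $d\ge n^{1/4+\e}$. A list cannot be avoided in the last statement, because $G$ may consist of many disjoint copies of $G[S]$.
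\end{remark}

\subsubsection*{Other results}
Both results below concern the same range $k\le\sqrt n$, $p\ge1/k$.
\begin{enumerate}
\item \emph{No assumption on either side of the cut} (Theorem~\ref{thm:gen}). The conclusions of Theorem~\ref{thm:inf} hold for $\dcut(n,k,d,p)$ if $d\ge n^{\e}k^{j/(j+1)}$ for an integer $j$ with $np^j\le1$. In the first example above, this is $d\ge n^{0.24+\e}$.
\item \emph{Optimality} (Proposition~\ref{prop:hard}). Assume the planted dense subgraph conjecture, and let $k,1/p,d$ be fixed positive powers of $n$ with $d$ polynomially smaller than $\Delta$. Then every polynomial time algorithm loses a factor $n^{\Omega(1)}$ on $\dreg(n,k,d,p,4)$.
\end{enumerate}

\begin{remark}
We do not know whether the threshold $\Delta$ can be reached for planted graphs with very uneven degrees. The results of~\cite{KL} also cover weighted graphs, larger $k$ and smaller $p$, and we make no claim about those settings. The exponent of our running time is $(1/\e)^{O(1/\e)}$.
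\end{remark}

\subsection{Notation}

Logarithms and entropies are in base 2. For sets $A$ and $B$, which may overlap, $e(A,B)$ is the number of adjacent ordered pairs in $A\times B$. We write $e_J(A,B)$ for the same count in a subgraph $J$. A set $C$ with $|C|\ge2$ is an \emph{$h$-expander} (it has \emph{edge expansion} at least $h$) if
\[
e(A,C\setminus A)\ge h\min\{|A|,|C\setminus A|\}\qquad\text{for all }A\subseteq C .
\]
In that case $G[C]$ has minimum degree at least $h$, and so $|C|>h$.

\subsection{Related Work}

\subparagraph*{Random models for D$k$S.}
The log-density threshold, and the use of caterpillars with evenly spaced hairs to reach it, are due to Bhaskara et al.~\cite{BCC}. They also treat arbitrary host graphs, but there the subgraph they find can be sparser than the planted one by a polynomial factor. Hardness below the threshold is conjectured in~\cite{CDK,CM}. The conjecture is supported by lower bounds for Sherali--Adams relaxations~\cite{CM}, sum-of-squares~\cite{JPRX} and low-degree polynomials~\cite{DMW}. The same threshold governs block models with more than $\sqrt n$ communities~\cite{CMSW,CGV}. The algorithms for those models count motifs, and their analysis uses the randomness of all the edges.

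\subparagraph*{Semi-random models.}
The closest work is~\cite{KL}, discussed above. The Feige--Kilian model has mostly been studied for cliques and independent sets~\cite{FK,CSV,MMT,BKS}. At $p=1/2$, Buhai, Kothari and Steurer~\cite{BKS} list the planted clique when $k\ge n^{1/2+\e}$. The formulation of recovery through a list comes from Charikar, Steinhardt and Valiant~\cite{CSV}. Makarychev, Makarychev and Vijayaraghavan~\cite{MMV} study partitioning problems with a random cut and arbitrary sides, and approximate the cost of the cut. In our setting a vertex of $S$ can have far more neighbors outside $S$ than inside it, so $S$ need not define a sparse cut.

\subparagraph*{Tools.}
Counting trees through the entropy of a branching random walk is a known method; see for example~\cite{KR}. We also use the standard recursive decomposition into expanders~\cite{LR,KVV} and, as in~\cite{KL}, the greedy trimming of~\cite{SW}.

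\subsection{Proof Overview}

The planted graph may be disconnected, so we do not try to find it in one piece. We compute a list of expanders such that those lying inside $S$ contain almost all edges of $G[S]$. It suffices to show that every sufficiently large subgraph $J$ of $G[S]$ has an edge in one of these expanders.

Take a small rooted tree, pin its leaves to guessed vertices of $S$, and consider the possible images of the root. Suppose that every connected set of unpinned vertices has many boundary edges. Then the copies of the tree that use $V\setminus S$ cannot greatly outnumber the copies inside $J$ (Lemma~\ref{lem:count}). This uses only degree bounds, so the adversary's choice of $G[V\setminus S]$ is irrelevant. We obtain candidate sets of which a noticeable fraction lies in $J$.

The difficulty is to make these sets large. For a random planted graph, a long caterpillar does this. In an adversarial one, walks can collide at a stage where nearly all candidates lie outside $S$, and the growth is lost. Our main idea is to replace each leaf of the caterpillar by a copy of the tree built so far, and then move the root. The caterpillar has at least as many hairs as backbone vertices. An entropy inequality then shows that the candidate sets get larger, unless the edges of $J$ leaving the old sets already collide (Lemma~\ref{lem:entropy}). So after $O(1/\e)$ rounds they do collide.

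Once edges collide, we can pass to the vertices having many neighbors in the current set. The random cut lets us do this without losing control of the part outside $S$ (Lemma~\ref{lem:grow}). When the set stops growing, an expander decomposition separates a piece that lies entirely in $S$. Finally, we group the listed expanders into nearly disjoint clusters and choose among them by solving a knapsack problem.

\section{Analysis of $\dreg(n,k,d,p,K)$}\label{sec:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:inf}]\label{thm:main}
For every $\e>0$ there are $c>0$ and a deterministic algorithm, running in time $n^{O_\e(1)}$, with the following property. Let $k\le\sqrt n$, $1/k\le p\le1$ and $d\ge n^\e\Delta$. With probability $1-o(1)$ over the cut, for all choices of the adversary in $\dreg(n,k,d,p,n^c)$, the algorithm outputs
\begin{enumerate}[(a)]
\item a set $\cQ$ of size $k$ with $\rho(\cQ)\ge(1-5n^{-c})\rho(S)$;
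\item a list of $(n^{-\e/2}d)$-expanders, such that all but $4n^{-c}\rho(S)$ edges of $G[S]$ lie inside members of the list that are subsets of $S$;
\item a list of sets that contains $S$ whenever $S$ is a $\Delta$-expander.
\end{enumerate}
\end{theorem}

Write $k=n^\alpha$ and $p=n^{-\beta}$, so that $\beta\le\alpha\le1/2$ and $\Delta=k^{1-\beta}=kp^\alpha$. Since $d<k$, we have $\alpha\beta>\e$, and hence $\beta>2\e$. Set
\[
\sigma=\frac1\beta-1,\quad K=n^c,\quad d'=\frac dK,\quad \tau=n^{-\e/2}d,\quad b=6pk\log n,\quad D=7np .
\]
Then $1\le\sigma\le1/(2\e)$. Using $p^{2\alpha}\ge p$ and $np^{1+\sigma}=1$, we get
\begin{equation}\label{eq:par}
d\ge n^\e pk\ge n^\e,\qquad d^2\ge n^{2\e}\Delta^2\ge n^{2\e}pk^2,\qquad np\,(pk)^\sigma=k^\sigma=\Delta^{1+\sigma}.
\end{equation}
We assume throughout that $n$ is large. In particular $b<\Delta<\tau$ and $Db^\sigma\le d^{1+\sigma}$.

We write $x\lesssim y$ if $x\le K^{C}y$ for a constant $C$ that depends on $\e$ but not on $c$. This notation absorbs constants and powers of $\log n$. The proof produces a number of such factors that is bounded in terms of $\e$. We choose $c\le\e/100$ so small that all of them are at most $n^{\e/100}$.

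Call a subgraph $J$ of $G[S]$ \emph{heavy} if it has minimum degree at least $d'$ and at least $kd'$ edges. A family of $\tau$-expanders \emph{hits} $J$ if one of its members is a subset of $S$ and contains both ends of an edge of $J$. Most of this section is spent on the following statement.

\begin{proposition}\label{prop:hit}
With high probability, a family of $\tau$-expanders that hits every heavy subgraph can be computed in polynomial time.
\end{proposition}

\subsection{Edges between $S$ and $V\setminus S$}\label{sec:cut}

The next lemma is the only place where randomness is used.

\begin{lemma}\label{lem:cut}
With probability $1-o(1)$, the following hold for all choices of the adversary.
\begin{enumerate}[(i)]
\item Every vertex outside $S$ has at most $b$ neighbors in $S$.
\item Every vertex of $S$ has degree at most $D$.
\item For all $A\subseteq S$ and $B\subseteq V\setminus S$, we have $e(A,B)\le6p|A||B|+3(|A|+|B|)\log n$.
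\end{enumerate}
\end{lemma}
\begin{proof}
A binomial variable $X$ satisfies $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\E X$. A union bound gives (i). It also shows that each vertex of $S$ has at most $6np$ neighbors outside $S$, which gives (ii) because $k\le n/k\le np$. Item (iii) fails with probability at most $\sum_{s,t\ge1}n^{s+t}n^{-3(s+t)}=o(1)$. Deleting cut edges preserves all three properties.
\end{proof}

We assume these properties from now on. The algorithm begins by deleting all edges at vertices of degree greater than $D$. This leaves $G[S]$ unchanged, so we may assume that $G$ has maximum degree at most $D$.

Call $X\subseteq V$ \emph{closed} if every vertex outside $X$ has at most $b$ neighbors in $X$. The smallest closed superset $\cl(X)$ of $X$ is computed by repeatedly adding a vertex with more than $b$ neighbors in the current set. By Lemma~\ref{lem:cut}(i), $S$ is closed. Hence $X\subseteq S$ implies $\cl(X)\subseteq S$.

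\begin{lemma}\label{lem:dich}
Let $C$ be an $h$-expander with $h>b$, and let $X$ be closed. Then $C\subseteq X$ or $|C\cap X|\le b|C|/h$.
\end{lemma}
\begin{proof}
We have $h\min\{|C\cap X|,|C\setminus X|\}\le e(C\cap X,C\setminus X)\le b|C\setminus X|$. If $C\setminus X$ is nonempty, then $h>b$ forces the minimum to be $|C\cap X|$.
\end{proof}

\begin{lemma}\label{lem:decomp}
In polynomial time, the vertex set $Y$ of any subgraph of $G$ can be partitioned into singletons and $\tau$-expanders so that $O(\tau|Y|\log^2n)$ edges of the subgraph join different parts.
\end{lemma}
\begin{proof}
The algorithm of Leighton and Rao~\cite{LR} finds a cut whose ratio of crossing edges to the size of its smaller side is within a factor $\kappa=O(\log n)$ of the minimum. If this ratio exceeds $\kappa\tau$, the current set is a $\tau$-expander. Otherwise we split along the cut, charge $\kappa\tau$ to each vertex of the smaller side, and recurse. Each vertex is charged at most $\log n$ times.
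\end{proof}

\subsection{Trees that pass through $V\setminus S$}

A \emph{frame} is a finite tree with a root and a nonempty set of \emph{pinned} vertices. For a set $R$ of its vertices, $\partial R$ is the set of tree edges with exactly one end in $R$. The frame is \emph{balanced} if every nonempty connected set $R$ of unpinned vertices satisfies
\begin{equation}\label{eq:bal}
|\partial R|\ge\sigma|R|+1 .
\end{equation}

\begin{lemma}\label{lem:count}
Let $\cT$ be a balanced frame with $t=O_\e(1)$ edges. The number of homomorphisms from $\cT$ to $G$ that map all pinned vertices into $S$ is $\lesssim kd^{\,t}$.
\end{lemma}
\begin{proof}
Fix the set $O$ of tree vertices that are mapped outside $S$; there are at most $2^t$ choices. Orient the tree away from one pinned vertex, which has $k$ possible images, and choose the remaining images edge by edge. An edge with its head in $O$ gives at most $D$ choices. An edge with only its tail in $O$ gives at most $b$ choices. Any other edge gives at most $Kd$ choices.

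A component $R$ of $O$ accounts for $|R|$ edges of the first kind and $|\partial R|-1$ of the second. By \eqref{eq:bal} and $b\le d$,
\[
D^{|R|}b^{|\partial R|-1}\le d^{\,|R|+|\partial R|-1}\left(\frac{Db^\sigma}{d^{1+\sigma}}\right)^{|R|}\le d^{\,|R|+|\partial R|-1}.
\]
So the total is at most $2^tk(Kd)^t$.
\end{proof}

We build larger frames from smaller ones. Let $m=\lceil3/\e\rceil$, and take a path of $m$ unpinned vertices, called the \emph{backbone}. Give its $i$-th vertex $\lceil i\sigma\rceil-\lceil(i-1)\sigma\rceil$ pendant edges, called \emph{hairs}, and give each end of the path one more hair. The number $L$ of hairs satisfies
\begin{equation}\label{eq:L}
m\le L\le m\sigma+3 .
\end{equation}
Given a frame $\cT$, attach a separate copy of $\cT$, by its root, to the far end of each hair. The pinned vertices of the new tree are those of the copies. Let $\cT^{(i)}$ be this frame, rooted at the $i$-th backbone vertex.

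\begin{lemma}\label{lem:compose}
If $\cT$ is balanced, so is $\cT^{(i)}$.
\end{lemma}
\begin{proof}
A set $R$ inside a single copy of $\cT$ satisfies \eqref{eq:bal} by assumption. Any other connected set $R$ consists of a backbone interval $I$ and connected sets $R_1,\dots,R_s$, each containing the root of a different copy.

Apart from the two extra hairs, $I$ carries more than $\sigma|I|-1$ hairs. Each end of $I$ contributes one further boundary edge, which is a path edge or an extra hair. So $|\partial I|\ge\sigma|I|+1$. Adding $R_l$ removes one hair from the boundary and adds at least $\sigma|R_l|+1$ edges to it. This proves \eqref{eq:bal}.
\end{proof}

\subsection{Trees inside $S$}

In this subsection and the next, fix a heavy subgraph $J$. Call a nonempty set $W\subseteq V$ \emph{promising} if some $B\subseteq V(J)$ satisfies
\begin{equation}\label{eq:prom}
e_J(W,B)\gtrsim d|W|+n^{\e/8}|B| .
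\end{equation}
The first term says that a noticeable fraction of $W$ lies in $J$. The second says that the edges of $J$ leaving $W$ collide.

Given a frame and a tuple $z$ of images for its pinned vertices, let $w_z(x)$ be the number of homomorphisms to $G$ that extend $z$ and map the root to $x$. The \emph{level sets} of the frame are
\[
W_{z,i}=\{x\in V:2^i\le w_z(x)<2^{i+1}\},\qquad i\ge0 .
\]

\begin{proposition}\label{prop:prom}
There is a bound $t_0=(1/\e)^{O(1/\e)}$ such that some frame with at most $t_0$ edges has a promising level set.
\end{proposition}

The proof uses the branching random walk on $J$. Map one vertex of the tree to a vertex of $J$ chosen with probability proportional to its degree in $J$. Then extend the map along each tree edge by choosing a uniformly random $J$-neighbor. By reversibility, the resulting distribution does not depend on the starting vertex, and each tree edge is mapped to a uniformly random oriented edge $(u,v)$ of $J$. Put $h_0=H(u)$ and $h_1=H(v\mid u)=H(u\mid v)$. Then
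\[
\log d'\le h_1\le h_0\le\log k .
\]
For a frame $\cT$, let $Z$ be the random image of the pinned vertices, $u$ the image of the root, and $v$ a fresh uniformly random $J$-neighbor of $u$. Define
\[
a(\cT)=H(u\mid Z),\qquad \mu(\cT)=H(u\mid Z,v).
\]
Thus $0\le\mu\le a\le\log k$. The quantity $a$ measures how many candidates there are for the root, and $\mu$ measures how much their edges collide.

\begin{lemma}\label{lem:entropy}
For every frame $\cT$ there is an $i$ with $a(\cT^{(i)})\ge a(\cT)-\mu(\cT)+\frac\e2\log n$.
\end{lemma}
\begin{proof}
Write $a=a(\cT)$ and $\mu=\mu(\cT)$. Since $v$ and $Z$ are independent given $u$,
\[
I(v;Z)=I(u;Z)-I(u;Z\mid v)=(h_0-h_1)-(a-\mu).
\]
Now run the walk on the larger tree. Let $X=(x_1,\dots,x_m)$ be the image of the backbone, and let $Z_1,\dots,Z_L$ be the pinned images in the $L$ copies of $\cT$. We have $H(X)=h_0+(m-1)h_1\ge mh_1$.

Given $X$, the tuples $Z_l$ are independent. Each depends only on the backbone vertex that carries its hair, and together with that vertex it is distributed as $(Z,v)$. Hence $I(X;Z_1,\dots,Z_L)\le L\cdot I(v;Z)$. Using both bounds in \eqref{eq:L},
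\begin{align*}
H(X\mid Z_1,\dots,Z_L)&\ge mh_1-L(h_0-h_1)+L(a-\mu)\\
&\ge m\bigl((1+\sigma)h_1-\sigma\log k\bigr)-3\log k+m(a-\mu).
\end{align*}
By \eqref{eq:par},
\[
(1+\sigma)h_1-\sigma\log k=(1+\sigma)(h_1-\log\Delta)\ge2(\e-c)\log n\ge\e\log n .
\]
Also $3\log k\le\frac{m\e}2\log n$. Therefore $H(X\mid Z_1,\dots,Z_L)\ge m(a-\mu+\frac\e2\log n)$. By subadditivity, the left side is at most $\sum_i a(\cT^{(i)})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prom}]
Start from the frame that consists of one pinned vertex. It is balanced and has $a=\mu=0$. While $\mu<\frac\e4\log n$, apply Lemma~\ref{lem:entropy}. Each round keeps the frame balanced, by Lemma~\ref{lem:compose}, and increases $a$ by at least $\frac\e4\log n$. Since $a\le\frac12\log n$, there are at most $2/\e$ rounds, and each multiplies the number of vertices by $O(1/\e^2)$. We end with a balanced frame with $1\le t\le t_0$ edges and $\mu\ge\frac\e4\log n$.

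It remains to turn this entropy bound into a statement about sets. Let $P$ denote the distribution of $(Z,u,v)$. Let $\cE$ be the set of triples $(z,x,y)$ in its support with $P(x\mid z,y)\le n^{-\e/8}$. The inequality $q\log(1/q)\le q\log k+1/k$ gives
\[
\mu\le\tfrac\e8\log n+P(\cE)\log k+1,
\]
so $P(\cE)\ge\e/5$.

The walk gives each homomorphism probability at most $1/(kd'^{\,t})$, because $J$ is heavy. For tuples $z$ with entries in $S$, put $\omega_z(x)=w_z(x)/(kd'^{\,t})$. Then $P(z,x)\le\omega_z(x)$, and $\Omega=\sum_{z,x}\omega_z(x)\lesssim1$ by Lemma~\ref{lem:count}. Remove from $\cE$ the triples with $P(z,x)<\e\,\omega_z(x)/(10\Omega)$. The remaining set $\cE^*$ has $P(\cE^*)\ge\e/10$. Since $P(z,x,y)=P(z,x)/\deg_J(x)$ and $d'\le\deg_J(x)\le Kd$, every triple in $\cE^*$ satisfies
\begin{equation}\label{eq:triple}
P(z,x,y)\le\frac{\omega_z(x)}{d'},\qquad P(z,y)\ge n^{\e/8}P(z,x,y)\gtrsim\frac{n^{\e/8}\omega_z(x)}d .
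\end{equation}
Here $P(z,x)$ and $P(z,y)$ are the marginals of $(Z,u)$ and $(Z,v)$.

Let $\lambda_i=2^i/(kd'^{\,t})$. Let $B_{z,i}$ be the set of $y$ such that $(z,x,y)\in\cE^*$ for some $x\in W_{z,i}$. Only $O_\e(\log n)$ values of $i$ occur. From the first bound in \eqref{eq:triple}, the bound on $\Omega$, and the second bound in \eqref{eq:triple}, we get in turn
\[
\sum_{z,i}\lambda_i\,e_J(W_{z,i},B_{z,i})\gtrsim d,\qquad
\sum_{z,i}\lambda_i\,d|W_{z,i}|\lesssim d,\qquad
\sum_{z,i}\lambda_i\,n^{\e/8}|B_{z,i}|\lesssim d .
\]
By averaging, some nonempty $W_{z,i}$ satisfies \eqref{eq:prom} with $B=B_{z,i}$.
\end{proof}

\subsection{From a promising set to an expander inside $S$}

We would like to replace $W$ by the set of vertices that have many neighbors in $W$. However, the part of $W$ outside $S$ has degrees up to $D$ and could dominate the new set. The following procedure prevents this by lowering a degree cap in stages.

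Let $r=\lceil16/\e\rceil$ and $D_i=2Kd+n^{1-i\e/16}$. Given $W$ and $\theta$, set $W_0=W$ and
\begin{align*}
N_i&=\{y\in V: y\text{ has at least $\theta/2$ neighbors in }W_i\},\\
W_{i+1}&=\{x\in W_i: x\text{ has at most $D_{i+1}$ neighbors in }N_i\}.
\end{align*}
Define $\Grow(W,\theta)=N_r$.

\begin{lemma}\label{lem:grow}
Let $W$ be promising. There are a power of two $\theta\le\min\{|W|,Kd\}$ and a subset $B'$ of $W'=\Grow(W,\theta)$, contained in $V(J)$, such that
\begin{enumerate}[(i)]
\item $e_J(W,B')\gtrsim d|W|$, and every vertex of $B'$ has fewer than $2\theta$ $J$-neighbors in $W$;
\item $d|W|/\theta\lesssim|W'|\lesssim d|W|/\theta$;
\item $W'$ is promising (with a larger hidden constant).
\end{enumerate}
\end{lemma}
\begin{proof}
Take $B$ as in \eqref{eq:prom}. Discard the vertices of $B$ whose number of $J$-neighbors in $W$ is less than half the average. Group the others by powers of two, and keep the group that receives the most edges. This gives $\theta$ and a set $B_0$ with $e_J(W,B_0)\gtrsim d|W|$, in which every vertex has at least $\theta$ and fewer than $2\theta$ $J$-neighbors in $W$. In particular $\theta\le\min\{|W|,Kd\}$. Since $|B|\le k$ and $d/k\ge n^\e p$,
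\begin{equation}\label{eq:theta}
\theta\ge\frac{e_J(W,B)}{4|B|}\gtrsim n^{\e/8}(1+p|W|).
\end{equation}

The sets $N_i$ decrease, so every vertex of $W_i$ has at most $D_i$ neighbors in $N_i$. Hence $|N_i|\le2D_i|W|/\theta$. For $i=r$ this is the upper bound in (ii).

Next we show that few vertices of $S$ are removed. By Lemma~\ref{lem:cut}(iii) and \eqref{eq:theta},
\[
e(W\cap S,\,N_i\setminus S)\lesssim(1+p|W|)|N_i|+|W|\lesssim(n^{-\e/8}D_i+1)|W| .
\]
A vertex of $S\cap(W_i\setminus W_{i+1})$ has at least $D_{i+1}-Kd\ge D_{i+1}/2$ neighbors in $N_i\setminus S$. Also $D_i\le n^{\e/16}D_{i+1}$ and $D_{i+1}\ge n^\e$. Summing over $i<r$, we get
\[
|S\cap(W\setminus W_r)|\lesssim n^{-\e/16}|W| .
\]
Each vertex of $B_0\setminus W'$ has lost at least half of its $J$-neighbors in $W$. Therefore
\[
e_J(W,B_0\setminus W')\le2Kd\,|S\cap(W\setminus W_r)|\lesssim n^{-\e/16}d|W| .
\]
This is less than half of $e_J(W,B_0)$, so (i) holds for $B'=B_0\cap W'$.

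From (i) we get $|B'|\gtrsim d|W|/\theta$, which gives the lower bound in (ii). Together with the upper bound in (ii) and $\theta\le|W|$, it also gives $|B'|\gtrsim|W'|+d$. By \eqref{eq:par} and $pk\ge1$,
\[
e_J(W',V(J))\ge d'|B'|\gtrsim d|W'|+d^2\ge d|W'|+n^{2\e}k .
\]
So $W'$ satisfies \eqref{eq:prom} with $B=V(J)$.
\end{proof}

\begin{lemma}\label{lem:piece}
In the setting of Lemma~\ref{lem:grow}, suppose that $\theta\gtrsim n^{-\e/4}d$. Then the expanders obtained by applying Lemma~\ref{lem:decomp} to $G[W\cup W']$ hit $J$.
\end{lemma}
\begin{proof}
Let $Y=W\cup W'$. Since $\theta\le Kd$, we have $|Y|\lesssim d|W|/\theta\lesssim n^{\e/4}|W|$. Consider the $J$-adjacent pairs $(x,y)\in W\times B'$. There are $\gtrsim d|W|$ of them.

The number of these pairs that the partition separates is $\lesssim\tau|Y|\lesssim n^{-\e/4}d|W|$. By Lemma~\ref{lem:dich} with $X=S$, the expanders that are not subsets of $S$ contain at most $b|Y|/\tau$ vertices of $S$ in total. So the number of pairs with $y$ in such an expander is at most $2\theta b|Y|/\tau\lesssim n^{-\e/2}d|W|$. Some pair is of neither kind, and this pair lies in an expander contained in $S$.
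\end{proof}

\subsection{Putting things together}\label{sec:together}

\begin{algo}\label{alg}
The input is $G$, the parameters of the model, and $\e$.
\begin{enumerate}
\item Delete all edges at vertices of degree greater than $D$.
\item List all level sets of all frames with at most $t_0$ edges, for all images of the pinned vertices.
\item Repeat $s=\lceil4/\e\rceil$ times: for every listed $W$ and every power of two $1\le\theta\le n$, add $\Grow(W,\theta)$ to the list.
\item Apply Lemma~\ref{lem:decomp} to $G[W\cup W']$ for all listed $W$ and $W'$. Let $\cC$ be the family of all expanders obtained.
\item For each distinct set $X=\cl(C)$ with $C\in\cC$ and $|X|\le k$, form the \emph{cluster}
\[
Y_X=\bigcup\{C\in\cC:\cl(C)=X\}.
\]
\item Let $\zeta=18bk/\tau^2$. By the dynamic program for knapsack, choose clusters that maximize $\sum\rho(Y)$ subject to $\sum|Y|\le(1+\zeta)k$.
\item Take the union of the chosen clusters. Delete a vertex of minimum degree while it has more than $k$ vertices, or add arbitrary vertices if it has fewer. Output the result $\cQ$, the list $\cC$, and the list $\{\cl(C):C\in\cC\}$.
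\end{enumerate}
\end{algo}

The algorithm runs in time $n^{O(t_0+s)}$.

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
Let $J$ be heavy. By Proposition~\ref{prop:prom}, step 2 lists a promising set $W^{(0)}$. Applying Lemma~\ref{lem:grow} $s$ times gives listed sets $W^{(l+1)}=\Grow(W^{(l)},\theta_l)$ with $|W^{(l+1)}|\gtrsim(d/\theta_l)|W^{(l)}|$. All sizes lie between $1$ and $n$, so $\prod_{l<s}(d/\theta_l)\lesssim n$. Hence $\theta_l\gtrsim n^{-\e/4}d$ for some $l$. By Lemma~\ref{lem:piece}, $\cC$ hits $J$.
\end{proof}

The analysis of steps 5--7 does not use the bound on the maximum degree of $G[S]$. By \eqref{eq:par}, $\zeta\le108\,n^{-\e}\log n$.

\begin{lemma}\label{lem:overlap}
Let $Y_1,\dots,Y_q$ be clusters of distinct closed sets, with $\sum_i|Y_i|\le3k$. Then
\[
\sum_{i<j}|Y_i\cap Y_j|\le\zeta k\qquad\text{and}\qquad\sum_{i<j}\rho(Y_i\cap Y_j)\le\zeta\rho(S).
\]
\end{lemma}
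\begin{proof}
Consider clusters $Y_X$ and $Y_{X'}$ with $X\ne X'$, and assume without loss of generality that $X\not\subseteq X'$. No expander $C$ with $\cl(C)=X$ is contained in $X'$. By Lemma~\ref{lem:dich}, each such $C$ has $|C\cap X'|\le bk/\tau\le\tau/2$. So every vertex of $Y_X\cap X'$ has at least $\tau/2$ neighbors in $Y_X\setminus X'$. As $X'$ is closed,
\[
|Y_X\cap Y_{X'}|\le|Y_X\cap X'|\le\frac{2b}\tau|Y_X| .
\]
Every cluster has more than $\tau$ vertices, so $q\le3k/\tau$. The first sum is therefore at most $\frac{2b}\tau\cdot q\cdot3k\le\zeta k$. Each intersection has at most $2bk/\tau\le d$ vertices, so the second sum is at most $\zeta kd/2\le\zeta\rho(S)$.
\end{proof}

\begin{proposition}\label{prop:assemble}
Let $\cC$ be a family of $\tau$-expanders that hits every heavy subgraph. Then steps 5--7 of Algorithm~\ref{alg} give conclusions (a)--(c) of Theorem~\ref{thm:main}.
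\end{proposition}
\begin{proof}
\emph{Conclusion (b).} Consider the edges of $G[S]$ that lie in no member of $\cC$ contained in $S$. Suppose there are more than $2kd'$ of them. Repeatedly deleting vertices of degree less than $d'$ from the graph they form loses fewer than $kd'$ edges. This leaves a heavy subgraph that is not hit, a contradiction. So there are at most $2kd'\le4\rho(S)/K$ such edges.

\emph{Conclusion (a).} If $C\in\cC$ is contained in $S$, then $C\subseteq Y_{\cl(C)}\subseteq S$. So the clusters inside $S$ have $\sum\rho(Y)\ge(1-4/K)\rho(S)$.

These clusters also have total size at most $(1+\zeta)k$. Otherwise, take a minimal subfamily whose total size exceeds $(1+\zeta)k$. Its total size is at most $3k$, so by Lemma~\ref{lem:overlap} its union has more than $k$ vertices. This is impossible inside $S$.

The clusters inside $S$ are thus feasible in step 6. By Lemma~\ref{lem:overlap}, the union of the chosen clusters spans at least $(1-4/K-\zeta)\rho(S)$ edges. It has $k'\le(1+\zeta)k$ vertices. Deleting a vertex of minimum degree from a graph on $i$ vertices loses at most a $2/i$ fraction of the edges. So if $k'>k$, step 7 keeps a fraction at least $\frac{k(k-1)}{k'(k'-1)}\ge1-3\zeta$. In all cases
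\[
\rho(\cQ)\ge(1-4/K-4\zeta)\rho(S)\ge(1-5/K)\rho(S).
\]

\emph{Conclusion (c).} By (b), some $C\in\cC$ lies in $S$. Then $X=\cl(C)\subseteq S$, and by \eqref{eq:par},
\[
|X|>\tau\ge n^{\e/2}\Delta>bk/\Delta .
\]
If $S$ is a $\Delta$-expander, Lemma~\ref{lem:dich} gives $S\subseteq X$. So $X=S$.
\end{proof}

Propositions~\ref{prop:hit} and~\ref{prop:assemble} together prove Theorem~\ref{thm:main}.

\section{Other Models}

\subsection{Analysis of $\dcut(n,k,d,p)$}

Without a degree bound on $G[S]$, Lemma~\ref{lem:count} fails, since a few vertices of high degree can dominate the count of trees. At a somewhat higher density we can use stars alone, and then vertices of high degree do no harm.

\begin{theorem}\label{thm:gen}
For every $\e>0$ there are $c>0$ and a deterministic polynomial time algorithm with the following property. Let $k\le\sqrt n$ and $p\ge1/k$. Suppose that $np^j\le1$ and $d\ge n^\e k^{j/(j+1)}$ for some positive integer $j$. With probability $1-o(1)$, conclusions (a)--(c) of Theorem~\ref{thm:main} hold for all choices of the adversary in $\dcut(n,k,d,p)$.
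\end{theorem}

\begin{proof}
We have $\beta\ge1/j$, so $d\ge n^\e\Delta$. We keep the notation of Section~\ref{sec:main}, and Section~\ref{sec:cut} applies unchanged. Also $j<1/(2\e)$, because $d<k$. By Proposition~\ref{prop:assemble}, it suffices to compute a family $\cC$ of $\tau$-expanders that hits every heavy subgraph.

\emph{The algorithm.} For each $1\le s\le2n+1$, fix a family of $O(n^2)$ maps $g:V\to\{1,\dots,s\}$ under which any two distinct vertices collide with probability at most $1/s$~\cite{CW}. Enumerate
\begin{itemize}
\item the common neighborhood $U$ of each $j$-tuple of vertices;
\item for each $1\le\theta\le n$, the set $N$ of vertices with at least $\theta$ neighbors in $U$;
\item for all $s$, $g$ and $i$, the set $X=\cl(N\cap g^{-1}(i))$.
\end{itemize}
For each $X$, start with all edges of $G[X]$ unmarked. While the unmarked edges contain a subgraph of minimum degree at least $\tau\log^3n$, apply Lemma~\ref{lem:decomp} to this subgraph, add the expanders to $\cC$, and mark the edges inside them. Every iteration marks a new edge, so the running time is polynomial.

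\emph{Choosing $U$.} Let $J$ be heavy and let $R=V(J)$. For $v\in V$, let $x_v$ be the number of neighbors of $v$ in $R$, divided by $k$. The average of $x_v$ over $S$ is at least $d'/k$. Choose $z_1,\dots,z_j\in S$ independently and uniformly. Let $U$ be their common neighborhood if they all lie in $R$, and let $U=\emptyset$ otherwise. Put $A=U\cap S$.

Since $\Pr[v\in U]=x_v^j$, we have $\E|U\setminus S|\le n(b/k)^j\lesssim1$ and $\E\,e(A,R)=k\sum_{v\in S}x_v^{j+1}$. Chebyshev's sum inequality and Jensen's inequality give, respectively,
\[
\E\,e(A,R)\ge d'\,\E|A|\qquad\text{and}\qquad \E\,e(A,R)\ge k^2(d'/k)^{j+1}\gtrsim n^\e k .
\]
So some tuple in $R^j$ satisfies
\[
e(A,R)\gtrsim d|A|+n^\e k\,(1+|U\setminus S|).
\]

\emph{Choosing $N$.} Group the vertices of $R$ by their number of neighbors in $A$, as in the proof of Lemma~\ref{lem:grow}. This gives $\theta\le|A|$ and a set $B\subseteq R$, each vertex of which has at least $\theta$ neighbors in $A$, such that
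\[
|B|\gtrsim\frac{d|A|}\theta\ge d,\qquad \theta\gtrsim n^\e\bigl(1+p|A|+|U\setminus S|\bigr).
\]
The corresponding set $N$ contains $B$, and each vertex of $N$ has at least $\theta/2$ neighbors in $A$. By Lemma~\ref{lem:cut}(iii),
\[
\tfrac\theta2|N\setminus S|\le(6p|A|+3\log n)|N\setminus S|+3|A|\log n .
\]
The coefficient of $|N\setminus S|$ on the right is at most $\theta/4$. Hence $|N\setminus S|\lesssim|A|/\theta\lesssim|B|/d$.

\emph{Choosing $X$.} Let $s=2|N\setminus S|+1\lesssim|B|/d$. Under a random $g$, each vertex of $B$ collides with a vertex of $N\setminus S$ with probability at most $1/2$. So for some $g$ and $i$, the set $N\cap g^{-1}(i)$ is contained in $S$ and has at least $|B|/(2s)\gtrsim d$ vertices of $B$. Its closure satisfies $X\subseteq S$ and $|X\cap R|\gtrsim d$.

The degrees in $J$ of the vertices of $X\cap R$ sum to at least $d'|X\cap R|\gtrsim d^2$. As $X$ is closed, at most $bk\lesssim n^{-2\e}d^2$ edges of $J$ leave $X$. So $J[X\cap R]$ has average degree at least $d'/2$, and it contains a subgraph of minimum degree at least $d'/4>\tau\log^3n$. Some edge of this subgraph gets marked while $X$ is processed. That edge lies in an expander contained in $X\subseteq S$, so $\cC$ hits $J$.
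\end{proof}

\subsection{Instances below the threshold}

We use the following form of the planted dense subgraph conjecture~\cite{CDK,CM}; see also \cite[Section 1.1]{JPRX}.

\begin{conjecture}\label{conj}
Fix $0<\alpha\le1/2$ and $0<\alpha\beta'<\gamma<\beta'<1$, and let $k=\lfloor n^\alpha\rfloor$. No polynomial time algorithm distinguishes, with probability $1-o(1)$, between $G(n,n^{-\beta'})$ and the graph obtained from it by replacing the subgraph on $k$ random vertices with $G(k,n^{-\gamma})$.
\end{conjecture}

Our model contains these planted instances, so hardness transfers directly.

\begin{proposition}\label{prop:hard}
Assume Conjecture~\ref{conj}. Fix $0<\beta\le\alpha\le1/2$ and $0<\delta<\alpha(1-\beta)$. Let $k=\lfloor n^\alpha\rfloor$, $p\ge n^{-\beta}$ and $d=n^\delta/2$. There is $\eta>0$ such that no polynomial time algorithm finds, with high probability against every adversary in $\dreg(n,k,d,p,4)$, a set $\cQ$ of size $k$ with $\rho(\cQ)\ge n^{-\eta}\rho(S)$.
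\end{proposition}
\begin{proof}
Let $\gamma=\alpha-\delta$, so that $\alpha\beta<\gamma<\alpha$. Choose $\beta'$ with $\max\{\beta,\gamma\}<\beta'<\gamma/\alpha$. The adversary thins the cut to density $n^{-\beta'}$, places $G(n-k,n^{-\beta'})$ on $V\setminus S$, and places $G(k,n^{-\gamma})$ on $S$. With high probability all degrees in $G[S]$ lie between $d$ and $4d$. For a random $S$, this produces the planted distribution of Conjecture~\ref{conj}, up to an event of probability $o(1)$.

By the tail bound used in Lemma~\ref{lem:cut}, with high probability every $k$ vertices of $G(n,n^{-\beta'})$ span at most $6n^{-\beta'}k^2+2k\log n$ edges. For $0<\eta<\min\{\beta'-\gamma,\delta\}$, this is less than $n^{-\eta}kd/2$. Computing $\rho(\cQ)$ would therefore distinguish the two distributions.
\end{proof}

\begin{thebibliography}{CMSW25}\small

\bibitem[BCC+10]{BCC} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.

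\bibitem[BKS23]{BKS} R.-D.~Buhai, P.~Kothari and D.~Steurer. Algorithms approaching the threshold for semi-random planted clique. STOC 2023.

\bibitem[CDK12]{CDK} E.~Chlamt\'a\v{c}, M.~Dinitz and R.~Krauthgamer. Everywhere-sparse spanners via dense subgraphs. FOCS 2012.

\bibitem[CGV25]{CGV} A.~Carpentier, C.~Giraud and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv:2511.21526.

\bibitem[CM18]{CM} E.~Chlamt\'a\v{c} and P.~Manurangsi. Sherali--Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

\bibitem[CMSW25]{CMSW} B.~Chin, E.~Mossel, Y.~Sohn and A.~Wein. Stochastic block models with many communities and the Kesten--Stigum bound. COLT 2025.

\bibitem[CSV17]{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. STOC 2017.

\bibitem[CW79]{CW} J.~L.~Carter and M.~Wegman. Universal classes of hash functions. \emph{J. Comput. Syst. Sci.} 18, 1979.

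\bibitem[DMW23]{DMW} A.~Dhawan, C.~Mao and A.~Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

\bibitem[FK01]{FK} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.} 63, 2001.

\bibitem[JPRX23]{JPRX} C.~Jones, A.~Potechin, G.~Rajendran and J.~Xu. Sum-of-squares lower bounds for densest $k$-subgraph. arXiv:2303.17506.

\bibitem[KL20]{KL} Y.~Khanna and A.~Louis. Planted models for the densest $k$-subgraph problem. arXiv:2004.13978.

\bibitem[KR11]{KR} S.~Kopparty and B.~Rossman. The homomorphism domination exponent. \emph{European J. Combin.} 32, 2011.

\bibitem[KVV04]{KVV} R.~Kannan, S.~Vempala and A.~Vetta. On clusterings: good, bad and spectral. \emph{J. ACM} 51, 2004.

\bibitem[LR99]{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.

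\bibitem[MMT20]{MMT} T.~McKenzie, H.~Mehta and L.~Trevisan. A new algorithm for the robust semi-random independent set problem. SODA 2020.

\bibitem[MMV12]{MMV} K.~Makarychev, Y.~Makarychev and A.~Vijayaraghavan. Approximation algorithms for semi-random partitioning problems. STOC 2012.

\bibitem[SW98]{SW} A.~Srivastav and K.~Wolf. Finding dense subgraphs with semidefinite programming. APPROX 1998.

\end{thebibliography}

\end{document}
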